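# Block-Level Semantic Transfer Through Noisy Renderers: Rigidity and a Log-Log Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeon, Hwang, and Lim showed that a compatible rate–distortion–perception (RDP) code transfers every memoryless task that depends on the source only through the recurrent class $C$ of its test channel. A particular code may transfer more. We study how much more when the semantic condition is an arbitrary label of the whole block.

Call a finite-alphabet factorization *regular* if its renderer and its reverse representation channel are positive within each recurrent class, and the renderer has linearly independent rows. For regular factorizations, every compatible code with strong near-perfect perception simulates its memoryless test channel in cut norm, although it need not do so in total variation. On labels with boundedly many values, Full-Model Transfer therefore coincides asymptotically with Representation-Induced Transfer, whatever the rates and the codebook.

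Within-class positivity of the renderer alone makes $C$ the exact limit of Full-Model Transfer for bounded label alphabets, and of Renderer-Only Transfer for deterministic labels of any size. Random labels with growing alphabets pass this limit, but slowly. Suppose that the factorization is regular and its test channel has subdominant eigenvalue modulus $\lambda>0$. Among $t$-valued labels at total variation distance at least $\delta\in(0,1)$ from conditional independence given the classes, the smallest limiting Full-Model error is $(2\delta\ln(1/\lambda)+o(1))/\ln\ln t$. We also obtain exact error probabilities for balanced binary labels in the binary symmetric and Gaussian models.

## I. Introduction

A generative compression system describes the source coarsely and lets a stochastic decoder supply the remaining detail. RDP theory [2], [3] models it by a chain $X\to U\to\tilde X$, whose second step is the renderer $W_0$ and whose end-to-end law is the test channel $T_0$.

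Jeon, Hwang, and Lim [1] asked which conditional-generation tasks such a system can serve once it is frozen. For memoryless tasks, the recurrent class $C$ of $T_0$ describes exactly what the single-letter representation transfers [1, Thm. 6]. A compatible block code of rate $R_0$ always preserves $C$, and any further dependence that it transfers obeys $I(S;X|C)\le R_0-H(C)$ [1, Thm. 8]. They also identified the obstacle to a sharper statement: a block code need not apply $T_0$ independently to each coordinate [1, Remark 1].

This freedom looks most useful for the conditions that motivate the model, such as the class label of an image. Such a label depends on the whole block and carries a bounded number of bits, so a rate bound does not restrict it. One might expect an exponentially large codebook to protect it from renderer noise, as an error-correcting code would. We show that the perception requirement prevents this when the renderer is positive within each class.

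Earlier work approaches this question from several directions. Remote channel synthesis [4] and blind compression [5], [6] give rate conditions for memoryless tasks. Good source codes are known to resemble their test channels in fixed-order empirical distributions [7], and to resemble a backward channel applied to the codebook in normalized relative entropy [8]. Neither form of convergence controls a general function of the block. The bounds of Gács and Körner [9], Witsenhausen [10], and Borell [11] do control such functions, but require independent pairs. A latent sequence drawn from a codebook can be asymptotically singular to the i.i.d. law.

The closest results we know for arbitrary latent laws concern Talagrand's convolution conjecture [12]–[16]. They bound the upper tail of a noised density. This excludes uniformly distributed deterministic labels with sufficiently many values, but does not determine what happens to a binary label.

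**Contributions.** The results below concern finite alphabets unless stated otherwise.

1. *Rigidity.* For regular factorizations, every compatible code with near-perfect perception agrees asymptotically with the memoryless test channel on all product events (Theorems 1 and 2). For a bounded label alphabet, any steering with near-perfect perception can be approximated by one with an exactly i.i.d. latent (Theorem 3).

2. *Recurrent-Class Converse.* If the renderer is positive within each class, no steering transfers a deterministic label beyond $C$. No compatible code transfers a label with boundedly many values beyond $C$ either (Theorem 4).

3. *Transfer Beyond the Recurrent Class.* For regular factorizations with $\lambda>0$, we construct random labels that do transfer beyond $C$ and prove a matching lower bound. The optimal error is of order $1/\ln\ln t$, with an exact leading constant (Theorem 5).

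4. *Binary and Gaussian Models.* For balanced binary labels, the sharp bounds of Witsenhausen and Borell continue to hold when an i.i.d. latent is replaced by any steering or compatible code with near-perfect perception (Corollary 1).

*Notation:* We follow [1]. Total variation is written $\|\cdot\|_{\mathsf{TV}}$, and $q_0^n$ is the i.i.d. source law. Channels are row-stochastic matrices and act coordinatewise on sequences. For a channel $N$ and a function $\phi$ of its output, $N\phi$ is the conditional expectation of $\phi$ given the input. Information is measured in nats in the proofs.

Section II describes the pretrained system, and Section III defines block tasks. Section IV presents the results, and Section V treats the binary and Gaussian models. The longer proofs are in the appendices.

## II. Pretrained System and Regularity Conditions

### A. Factorizations and Codes

Fix a law $q_0(x)q_0(u|x)W_0(\tilde x|u)$ under which $X$ and $\tilde X$ have the same distribution. Discard symbols of probability zero, and put $a:=\min_xq_0(x)$.

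The test channel $T_0(\tilde x|x)=\sum_uq_0(u|x)W_0(\tilde x|u)$ splits $\mathcal X$ into recurrent classes. Write $c(x)$ for the class of $x$, $C=c(X)$, and $\pi_c=q_0(\cdot|c)$. Each latent symbol $u$ has a class $c_U(u)$ that supports both $q_0(\cdot|u)$ and $W_0(\cdot|u)$ [1, Lemma 2].

An RDP code induces a law $p$ under which $X^n\sim q_0^n$, the encoder selects a codeword $U^n$, and $W_0$ renders it as $\tilde X^n$. Under the ideal law $\bar p$, the codeword is uniform over the codebook, and $X^n$ and $\tilde X^n$ are generated from it independently through $q_0(x|u)$ and $W_0$. Compatibility [1, Def. 2] gives $\|p-\bar p\|_{\mathsf{TV}}\to0$.

We call a code sequence *admissible* if it is compatible and has near-perfect perception, that is, $\|p(\tilde x^n)-q_0^n\|_{\mathsf{TV}}\to0$. Admissible codes exist whenever the compression and common-randomness rates satisfy $R_0>I(X;U)$ and $R_0+R_{c,0}>I(\tilde X;U)$ [1], [3].

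### B. Noisy Renderers

**Definition 1 (Regular Factorization).** A channel $W$ from $\mathcal U$ to $\mathcal X$ is *class-positive* if $W(x|u)>0$ exactly when $c(x)=c_U(u)$. It is *identifiable* if its rows are linearly independent. The factorization is *regular* if $W_0$ and $q_0(x|u)$ are class-positive and $W_0$ is identifiable.

Define the within-class resampling channels
$$
\Pi(y|x):=\pi_{c(x)}(y),\qquad N_\theta:=\theta I+(1-\theta)\Pi .
$$
If $W$ is class-positive, then $W(x|u)\ge(1-\rho)\pi_{c_U(u)}(x)$ for some $\rho\in(0,1)$. Subtracting this component and dividing by $\rho$ gives a channel $W'$ with
$$
W=W'N_\rho. \tag{1}
$$

## III. Problem Statement

**Definition 2 (Block Task).** A *block task* is a kernel $g(s|x^n)$ into a finite alphabet $\mathcal S$. Its target is $q(s,x^n)=q_0^n(x^n)g(s|x^n)$. It is *hard* if $S=f(X^n)$ for a function $f$. Its *residual dependence* is
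$$
\operatorname{dep}(g):=\bigl\|q(s,x^n)-q_0^n(x^n)\,q(s|c(x^n))\bigr\|_{\mathsf{TV}} .
$$

Thus $\operatorname{dep}(g)=0$ means $X^n-C^n-S$. The matched-marginal tasks of [1] are the case in which $g$ is a product kernel. The three transfer strategies extend as follows.

Under *Renderer-Only Transfer*, $S\sim q(s)$ is mapped to $U^n$ by an arbitrary steering kernel, and $W_0$ produces $\hat X^n$. We impose no rate constraint, so our converses hold at all rates. A sequence of steerings has near-perfect perception if $\|p(\hat x^n)-q_0^n\|_{\mathsf{TV}}\to0$.

*Representation-Induced Transfer* and *Full-Model Transfer* produce, respectively,
$$
p_{\rm ri}(s,\tilde x^n)=\sum_{x^n}g(s|x^n)\prod_{i=1}^nq_0(x_i)T_0(\tilde x_i|x_i),
\qquad
p_{\rm fm}(s,\tilde x^n)=\sum_{x^n}g(s|x^n)\,p(x^n,\tilde x^n).
$$

The *error* of a strategy is the total variation between its joint label–output law and $q$. A sequence of tasks is *transferred* if the error tends to zero. The tasks may be chosen with full knowledge of the code.

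## IV. Main Results

### A. Rigidity Under Near-Perfect Perception

The central result says that if each of several renderings of a latent sequence looks i.i.d., then no product test distinguishes them jointly from renderings of an i.i.d. latent.

**Theorem 1 (Dimension-Free Rigidity).** Let $\mathcal U$ be any finite set with a class map $c_U$ and a pmf $r$. Let $W_1,\dots,W_m$ be class-positive channels with $rW_j=q_0$, and let $W_1$ be identifiable. For every $\eta>0$ there is $\epsilon>0$, independent of $n$, with the following property.

Let $U^n$ have any law, and let $Y_1^n,\dots,Y_m^n$ be its conditionally independent outputs through $W_1,\dots,W_m$. If $\|p(y_j^n)-q_0^n\|_{\mathsf{TV}}\le\epsilon$ for every $j$, then
$$
\Bigl|\mathsf E\prod_{j=1}^m\phi_j(Y_j^n)-\mathsf E_0\prod_{j=1}^m\phi_j(Y_j^n)\Bigr|\le\eta \tag{2}
$$
for all $\phi_j:\mathcal X^n\to[-1,1]$. Here $\mathsf E_0$ refers to $U^n$ i.i.d. with law $r$.

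The proof is given in Appendix B. Analytic continuation establishes (2) for slightly smoothed functions. The main difficulty is to remove the smoothing uniformly in $n$, which the next proposition does.

**Proposition 1 (Noise-Sensitive Functions Cannot Be Steered).** Fix $\rho\in(0,1)$. For every $\eta>0$ there is $\epsilon\in(0,1)$, independent of $n$, with the following property. Let $V^n\in\mathcal X^n$ have any law, and let $Y^n$ be its output through $N_\rho$. If $\|p(y^n)-q_0^n\|_{\mathsf{TV}}\le\epsilon$, $1-\epsilon\le\theta\le1$, and $|\phi|\le1$, then
$$
\mathsf E\Bigl(\mathsf E\bigl[(\phi-N_\theta\phi)(Y^n)\,\big|\,V^n\bigr]\Bigr)^2\le\eta. \tag{3}
$$

The proof, in Appendix A, is a Cramér–Rao argument. We perturb the output sequentially, in a way that does not use the latent, so that perception controls the effect of the perturbation. Averaging over several coordinate orders then shows that the noise accounts for asymptotically all of the variance of $\phi-N_\theta\phi$.

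The use of adapted perturbations is inspired by Eldan and Lee [12] and by Marton's sequential coupling [17]. Coordinatewise martingales conditioned on the hidden input also appear in [15].

### B. Full-Model Transfer

**Theorem 2 (Cut-Norm Simulation of the Test Channel).** If the factorization is regular, every admissible code satisfies
$$
\Delta_n:=\sup_{|\phi|,|\psi|\le1}\Bigl|\sum_{x^n,\tilde x^n}\phi(x^n)\psi(\tilde x^n)\Bigl(p(x^n,\tilde x^n)-\prod_iq_0(x_i)T_0(\tilde x_i|x_i)\Bigr)\Bigr|\longrightarrow0 .
$$
Moreover, every block task with $|\mathcal S|\le t$ satisfies
$$
\|p_{\rm fm}-p_{\rm ri}\|_{\mathsf{TV}}\le t\Delta_n/2. \tag{4}
$$

*Proof.* Under $\bar p$, the sequences $\tilde X^n$ and $X^n$ are conditionally independent outputs of $W_0$ and $q_0(x|u)$. Admissibility makes both marginals approach $q_0^n$. Apply Theorem 1 with $r=q_0(u)$, and return to $p$ by compatibility. For (4), take $\phi=g(s|\cdot)$, maximize over $\psi$, and sum over $s$. ∎

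Thus, for a regular factorization, neither excess rate nor codebook design changes the asymptotic treatment of a bounded label.

**Remark 1 (Cut Norm Cannot Be Replaced by Total Variation).** Perception and identifiability force the time-averaged latent marginal to approach $q_0(u)$. Hence, in bits,
$$
H_{\bar p}(X^n,\tilde X^n)\le n(R_0+R_{c,0})+nH(X,\tilde X|U)+o(n).
$$
If $R_0+R_{c,0}<I(X,\tilde X;U)$, this falls short of $nH(X,\tilde X)$ by a linear amount. By continuity of entropy, the code then stays bounded away from the memoryless coupling in total variation. The binary model of Section V has admissible codes at such rates.

**Remark 2 (Identifiability Cannot Be Dropped).** Let $U$ be uniform on $\{-1,0,1\}$, with $q_0(x|u)=W_0(x|u)=(1+ux/2)/2$ for $x=\pm1$. There are admissible codes that use only $u=\pm1$. They have $\mathsf E[X_1\tilde X_1]\to1/4$, whereas $T_0$ has correlation $1/6$.

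### C. Renderer-Only Transfer

Renderer-Only Transfer places no restriction on the latent law. For bounded labels and the renderers below, this freedom has no asymptotic value.

**Theorem 3 (I.I.D. Latents Suffice).** Let $W_0$ be class-positive and identifiable. For every $t$ and $\eta>0$ there is $\epsilon>0$, independent of $n$, with the following property. Consider any steering with $|\mathcal S|\le t$ and $\|p(\hat x^n)-q_0^n\|_{\mathsf{TV}}\le\epsilon$. There is another steering of the same $S$ whose latent is exactly i.i.d. $q_0(u)$ and whose law of $(S,\hat X^n)$ differs by at most $\eta$ in total variation.

*Proof.* We use the duality proof of the dense model theorem [18], [19]. For $|\phi_s|\le1$, put $\Phi_s=W_0\phi_s$. Draw $U^n$ i.i.d. and attach a label through a kernel $b(s|u^n)$. By the minimax theorem, twice the smallest resulting distance to $p(s,\hat x^n)$ equals
$$
\max_\phi\min_b\Bigl(\mathsf E\,\Phi_S(U^n)-\mathsf E_0\sum_sb(s|U^n)\Phi_s(U^n)\Bigr)
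\le\max_\phi\Bigl(\mathsf E\max_s\Phi_s-\mathsf E_0\max_s\Phi_s\Bigr).
$$
Approximate the maximum on $[-1,1]^{\mathcal S}$ by a fixed polynomial, within $\eta/4$. The expectation of each monomial in the $\Phi_s$ has the form in (2), with every $W_j=W_0$. For small $\epsilon$, the right side is therefore at most $\eta$.

The distance is then at most $\eta/2$. A maximal coupling restores the label marginal by changing the label with probability at most $\eta/2$, and leaves the latent unchanged. ∎

### D. The Recurrent-Class Converse

The next result needs neither identifiability nor positivity of $q_0(x|u)$.

**Theorem 4 (Recurrent-Class Characterization for Block Tasks).** Let $W_0$ be class-positive, with $\rho$ as in (1), and let $g_n$ be a sequence of block tasks.

(i) Suppose that the tasks are hard, $S=f_n(X^n)$, with arbitrary finite alphabets. Every sequence of steerings with near-perfect perception satisfies
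$$
\mathsf P[f_n(\hat X^n)\ne S]\ge\frac{1-\rho^2}{2}\operatorname{dep}(g_n)-o(1). \tag{5}
$$
Renderer-Only Transfer is possible if and only if $\operatorname{dep}(g_n)\to0$.

(ii) Suppose instead that the label alphabets have bounded size. Any given admissible code transfers the tasks if and only if $\operatorname{dep}(g_n)\to0$.

The proof is given in Appendix C. Some positivity assumption is necessary: the code in [1, Example 3] uses deterministic renderer rows and preserves every label, although $C$ is constant.

### E. Transfer Beyond the Recurrent Class

Theorem 4 does not cover random labels with growing alphabets. These can pass the recurrent-class limit, and we determine how large their alphabets must be.

Let $\lambda$ be the spectral radius of $T_0-\Pi$. For a regular factorization, $T_0$ is positive on each class, so $\lambda<1$. For a given code, let $e_n(t,\delta)$ be the infimum of the Full-Model error over tasks with $|\mathcal S|\le t$ and $\operatorname{dep}(g)\ge\delta$.

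**Theorem 5 (Log-Log Law).** Let the factorization be regular with $\lambda>0$, and fix $\delta\in(0,1)$. For all sufficiently large $t$, the limit $e(t,\delta)=\lim_ne_n(t,\delta)$ exists and is the same for every admissible code. As $t\to\infty$,
$$
e(t,\delta)=\frac{2\delta\ln(1/\lambda)+o(1)}{\ln\ln t}. \tag{6}
$$
Moreover, every admissible code transfers some sequence of tasks with $\operatorname{dep}(g_n)\to1$.

The proof is given in Appendix D. A small error $e$ thus requires a label alphabet doubly exponential in $1/e$.

The construction takes as its label an ancestor of the source under $T_0$, from a hidden and uniformly random number of steps back. One more pass through the system shifts that number by one, which is hard to detect. Near-invariance under a shift is also the principle behind embezzling states [20].

## V. Binary Example and Gaussian Specialization

In the binary symmetric model, $U$ is uniform on $\{\pm1\}$, and $X$ and $\tilde X$ are its outputs through binary symmetric channels with correlations $\alpha_0,\beta_0\in(0,1)$. This factorization is regular, $C$ is constant, and $\lambda=\alpha_0\beta_0$.

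The Gaussian model of [1] has $U\sim\mathrm N(0,1)$ and
$$
X=\alpha_0U+\sqrt{1-\alpha_0^2}\,Z,\qquad \tilde X=\beta_0U+\sqrt{1-\beta_0^2}\,Z',
$$
with independent standard Gaussian noises and $\alpha_0,\beta_0\in(0,1)$. Its distortion is $D_0=2(1-\alpha_0\beta_0)$. Since Theorem 1 is uniform in the dimension, it survives the central limit.

**Proposition 2 (Gaussian Rigidity).** Theorem 1 holds with $r=q_0=\mathrm N(0,1)$ for the channels $Y_j=b_jU+\sqrt{1-b_j^2}\,Z_j$, $0<b_j<1$. Theorems 2 and 3 hold in the Gaussian model.

The proof is given in Appendix E.

**Corollary 1 (Optimal Error for a Balanced Binary Label).** Let $S=f_n(X^n)$ be uniform on $\{\pm1\}$. Consider the lower limit of the probability that $f_n$, evaluated on the output, differs from $S$. Its minimum over all such label sequences is given below.

| Model | Best steering with near-perfect perception | Any given admissible code |
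|---|---|---|
| Binary symmetric | $(1-\beta_0)/2$ | $(1-\alpha_0\beta_0)/2$ |
| Gaussian | $\arccos(\beta_0)/\pi$ | $\arccos(1-D_0/2)/\pi$ |

*Proof.* Theorems 2 and 3 and Proposition 2 reduce the problem to i.i.d. pairs of correlation $b=\beta_0$ or $b=\alpha_0\beta_0$. Balanced bits computed from the two sides disagree with probability at least $(1-b)/2$ in the binary case [10], and at least $\arccos(b)/\pi$ in the Gaussian case [11]. These bounds also cover a randomized bit, because the objective is linear in its kernel and is optimized by a deterministic one.

The sign of the first coordinate attains all four values. For steering, draw an i.i.d. latent conditioned on $\operatorname{sign}(U_1)=S$. ∎

## VI. Concluding Remarks

For regular factorizations, the gap between a block code and its test channel is invisible to bounded labels. The recurrent class identified in [1] remains the exact invariant for such labels, even when they depend on the entire block. When $\lambda>0$, larger random labels escape it at the rate (6).

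Two questions remain open. Our proof gives no explicit dependence of $\epsilon$ on $\eta$ in Theorem 1. We also do not know whether positivity can be removed from that theorem when the renderer is identifiable.

## Appendix A: Proof of Proposition 1

### A. Reduction and Conventions

Suppose that (3) fails for some $\eta$ along a sequence of instances with $\epsilon\to0$. Condition on $C^n=c(V^n)=c(Y^n)$. The conditional version of the left side of (3) is at most $4$, so it is at least $\eta/2$ with probability at least $\eta/8$. The conditional law of $Y^n$ is at expected distance at most $2\epsilon$ from $\prod_i\pi_{C_i}$. Hence some class sequence has conditional left side at least $\eta/2$ and distance at most $16\epsilon/\eta$.

Fix that class sequence, write $\pi=\prod_i\pi_i$ for its product law, and drop the superscripts on $V$ and $Y$. Rename the distance bound $\epsilon$, and rename $(\phi-N_\theta\phi)/2$ as $\phi$. Thus $|\phi|\le1$.

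Let $\phi=\sum_{A\subseteq[1:n]}\phi_A$ be the orthogonal decomposition under $\pi$ [21, Ch. 8]. Each $\phi_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Write $\|\cdot\|$ for the $L^2(\pi)$ norm. Since $N_\theta$ multiplies the component indexed by $A$ by $\theta^{|A|}$, and $\theta\to1$,
$$
\sum_{|A|<\ell}\|\phi_A\|^2\to0\quad\text{for every fixed }\ell. \tag{7}
$$
We will obtain a contradiction by showing that $\mathsf E(\mathsf E[\phi(Y)|V])^2\to0$.

Let $\mathsf E_0$ refer to $V\sim\pi$, so that $Y\sim\pi$. For any function $F$,
$$
|\mathsf EF(Y)-\mathsf E_0F(Y)|\le2\epsilon\max|F|. \tag{8}
$$
Write $N$ for $N_\rho$ restricted to the relevant class. It is invertible, and its entries are at least $(1-\rho)a$.

A function has *degree at most $k$* if it is a sum of functions of at most $k$ coordinates each. We use hypercontractivity [21, Thm. 10.21]: on a product of finite probability spaces whose atoms all have probability at least $b$, such a function satisfies
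$$
\|F\|_4\le(\sqrt3\,b^{-1/4})^k\|F\|_2. \tag{9}
$$

### B. Sequential Perturbations

**Lemma 1.** For functions $h_i(y^{i-1},y_i)$, put $|h_i|_*:=\max_{y_i}|h_i(y^{i-1},y_i)|$. Suppose that $\sum_i|h_i|_*^2\le\Lambda$ for every $y$, and define
$$
\zeta:=\sum_i\Bigl(h_i(Y^i)-\sum_yN(y|V_i)h_i(Y^{i-1},y)\Bigr). \tag{10}
$$
If $0<\epsilon\le1$, then $|\mathsf E\phi\zeta-\mathsf E_0\phi\zeta|\le20\Gamma\sqrt{\Lambda\epsilon}$, where $\Gamma$ depends only on $\rho$ and $q_0$. The same holds in any order of the coordinates.

*Proof.* Fix $i$ and $y^{i-1}$. The matrix $D(v,y)=N(y|v)\bigl(h_i(y)-Nh_i(v)\bigr)$ has zero row sums, and so does $N^{-1}D$. Splitting the off-diagonal entries by sign gives $N^{-1}D=G_i^+-G_i^-$, where both matrices have zero row sums and nonnegative off-diagonal entries.

Put $\xi_i^\pm=(NG_i^\pm)(V_i,Y_i)/N(Y_i|V_i)$. Then
$$
\zeta=\sum_i\xi_i^+-\sum_i\xi_i^-,\qquad \mathsf E[\xi_i^\pm|V,Y^{i-1}]=0 .
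$$
For a suitable $\Gamma$, the variables $\xi_i^\pm$ and all entries of $G_i^\pm$ are bounded in absolute value by $\Gamma|h_i|_*$.

Fix one sign and suppress it. With $\alpha=\sqrt{\epsilon/\Lambda}/\Gamma$, every matrix $I+\alpha G_i$ is stochastic. Hence
$$
\Psi(y|x):=\prod_i\bigl(I+\alpha G_i(y^{i-1})\bigr)(x_i,y_i)
$$
is a channel, and it does not involve $V$. For fixed $v$ and $y$, summing over $x$ coordinatewise gives
$$
\sum_x\prod_iN(x_i|v_i)\,\Psi(y|x)=\prod_iN(y_i|v_i)\,(1+\alpha\xi_i).
$$
Let $L_i=\prod_{j\le i}(1+\alpha\xi_j)$. The identity shows that $\mathsf E[\phi L_n]=\mathsf E[(\Psi\phi)(Y)]$ under any latent law. By (8), $|\mathsf E\phi L_n-\mathsf E_0\phi L_n|\le2\epsilon$.

Given $V$, the process $L_i$ is a martingale and $L_i^2\exp(-\alpha^2\Gamma^2\sum_{j\le i}|h_j|_*^2)$ is a supermartingale. Thus $\mathsf EL_n^2\le e^\epsilon$, and Doob's inequality gives $\mathsf E\max_i(L_i-1)^2\le8\epsilon$. The martingale sum
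$$
L_n-1-\alpha\sum_i\xi_i=\alpha\sum_i(L_{i-1}-1)\xi_i
$$
therefore has second moment at most $8\epsilon^2$ under either law. Combining these bounds with (8) for $\phi$ gives
$$
\alpha\Bigl|\mathsf E\phi\sum_i\xi_i-\mathsf E_0\phi\sum_i\xi_i\Bigr|\le2\epsilon+2\epsilon+6\epsilon .
$$
Adding the two signs proves the lemma. ∎

### C. Choice of Blocks and Orders

Fix an integer $\ell\ge2$, and choose $k\ge\ell$ with $(1-e^{-\ell^2})^k\le1/\ell$. Implied constants below may depend on $\ell$, $\rho$, and $q_0$, but not on the instance.

Give the coordinates independent standard exponential times. Cut the time axis by a grid of spacing $\ell^2$ with a uniform offset. The occupied cells, in increasing order, define blocks $B_1,\dots,B_J$. Call a set $A$ *good* if the last block that it meets contains between $\ell$ and $k$ of its elements.

By memorylessness, the gap between the largest and the $(j+1)$st largest time in $A$ is distributed as the maximum of $j$ independent standard exponentials. Let $|A|\ge\ell$.

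- If the last block has fewer than $\ell$ elements of $A$, a grid point lies in the gap for $j=\ell-1$. That gap has mean at most $\ell$, so this has probability at most $1/\ell$.
- If it has more than $k$ elements, the gap for $j=k$ is at most $\ell^2$. This also has probability at most $1/\ell$.

By averaging and (7), we can fix blocks for which $\bar\phi:=\sum_{A\text{ good}}\phi_A$ satisfies
$$
\|\phi\|^2-\|\bar\phi\|^2\le2/\ell+o(1). \tag{11}
$$

Let $\sigma$ be an order of the coordinates that respects the block order, and let $\sigma(A)$ be the last element of $A$. Put $h_i^\sigma=\sum_{A\text{ good},\,\sigma(A)=i}\phi_A$. Write $\phi_A^{(i)}$ for $\phi_A(Y)$ with $Y_i$ replaced by $V_i$. The corresponding variable (10) is
$$
\zeta^\sigma=\sum_{A\text{ good}}\bigl(\phi_A-\rho\,\phi_A^{(\sigma(A))}\bigr).
$$

Under $\mathsf E_0$, the pairs $(V_i,Y_i)$ are independent, so terms with different sets $A$ are orthogonal. Also, $\mathsf E_0[\phi_A^{(i)}|Y]=\rho\phi_A$ for $i\in A$, and the $V_i$ are independent given $Y$. With $\kappa:=1-\rho^2$, it follows that for $i,i'\in A$,
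$$
\mathsf E_0\bigl(\phi_A-\rho\phi_A^{(i)}\bigr)\bigl(\phi_A-\rho\phi_A^{(i')}\bigr)=
\begin{cases}\kappa\|\phi_A\|^2,&i=i',\\ \kappa^2\|\phi_A\|^2,&i\ne i'.\end{cases} \tag{12}
$$

Draw $\ell$ independent orders, each uniform within every block, and let $\zeta$ be the average of their $\zeta^\sigma$. For a good $A$, the expected fraction of pairs of orders with the same last element is at most $2/\ell$. Since $\kappa-\kappa^2\le1/4$, we can fix the orders so that
$$
\mathsf E_0\phi\zeta=\kappa\|\bar\phi\|^2,\qquad
\mathsf E_0\zeta^2\le\kappa^2\|\bar\phi\|^2+1/\ell. \tag{13}
$$
The next two steps carry these relations over to the actual law, after truncation.

### D. The Correlation

Let $\Lambda=\epsilon^{-1/2}$ and $H^\sigma=\sum_i|h_i^\sigma|_*^2$. This is a function of $Y$, with $\mathsf E_0H^\sigma\le1/a$. Replace $h_i^\sigma$ by zero once the running sum, including its own term, exceeds $\Lambda$. This decision depends only on earlier coordinates. Let $\hat\zeta$ be the average over the $\ell$ orders of the resulting variables (10).

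By Markov's inequality and (8), $\hat\zeta=\zeta$ with probability tending to one under both laws. Each truncated variable has second moment at most $\mathsf E\min(H^\sigma,\Lambda)\le1/a+2\sqrt\epsilon$, and likewise under $\mathsf E_0$.

Lemma 1 gives $\mathsf E\phi\hat\zeta=\mathsf E_0\phi\hat\zeta+o(1)$. The Cauchy–Schwarz inequality gives $\mathsf E_0|\hat\zeta-\zeta|=o(1)$. Therefore,
$$
\mathsf E\phi\hat\zeta=\kappa\|\bar\phi\|^2+o(1),\qquad\mathsf E\hat\zeta^2=O(1). \tag{14}
$$

### E. The Second Moment

Write $Y_{<j}$ for the coordinates in blocks before $B_j$, and let $\mathcal G_j$ be generated by $(V,Y_{<j})$. Split $\zeta=\sum_j\zeta_j$ according to the last block that $A$ meets. Then $\mathsf E[\zeta_j|\mathcal G_j]=0$ under both laws. For fixed $Y_{<j}$, the variable $\zeta_j$ has degree at most $k$ in the pairs $(V_i,Y_i)$, $i\in B_j$.

Let $d_j$ be the block martingale differences of $\phi$ under $\pi$, and put $s_j=\mathsf E_0[d_j^2|Y_{<j}]$. Applying (12) within $B_j$ and averaging over orders gives $\mathsf E_0[\zeta_j^2|Y_{<j}]\le s_j$. Since $|\phi|\le1$, we have $\mathsf E_0[\sum_{j'\ge j}s_{j'}|Y_{<j}]\le1$. Expanding the square yields
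$$
\mathsf E_0\Bigl(\sum_js_j\Bigr)^2\le2. \tag{15}
$$

We now estimate the conditional variances from $Y$ alone. For fixed $Y_{<j}$, the function $Q_j:=\mathsf E[\zeta_j^2|\mathcal G_j]$ has degree at most $2k$ in $V_{B_j}$ and does not depend on the latent law. Jensen's inequality and (9) bound its $L^2(\pi)$ norm by $O(s_j)$.

Apply $N^{-1}$ to $Q_j$ in every coordinate of $B_j$. This multiplies its components by at most $\rho^{-2k}$. The result is a function $F_j(Y_{<j},Y_{B_j})$, of degree at most $2k$ in $Y_{B_j}$, such that
$$
\mathsf E[F_j|\mathcal G_j]=Q_j,\qquad\mathsf E_0[F_j^2|Y_{<j}]=O(s_j^2).
$$
Put $F=\sum_jF_j$ and $F^*=\sum_j|F_j|$. Split $F^*$ into its predictable and martingale parts under $\pi$. By (15),
$$
\mathsf E_0(F^*)^2=O(1),\qquad\text{while}\qquad\mathsf E_0F=\mathsf E_0\zeta^2. \tag{16}
$$

Next we stop when the conditional moments become large. Let $\omega_j=\mathsf E[F_j^2|\mathcal G_j]^{1/2}$, $K=\epsilon^{-1/4}$, and $\mathcal B=\{\sum_j\omega_j>K\}$. Given $\mathcal G_j$, the coordinates of $Y_{B_j}$ are independent with atoms at least $(1-\rho)a$. By (9) and the Paley–Zygmund inequality, $\mathsf P[|F_j|\ge\omega_j/2\,|\,\mathcal G_j]\ge p_*$ for a constant $p_*>0$.

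Put $\omega_j'=\min\{\omega_j,(K-\sum_{j'<j}\omega_{j'})_+\}$. These terms sum to at most $K$, and to exactly $K$ on $\mathcal B$. Using (8) and (16),
$$
\frac{p_*K}{2}\,\mathsf P[\mathcal B]\le\mathsf E\sum_j\min(|F_j|,\omega_j')\le\mathsf E\min(F^*,K)\le O(1)+2K\epsilon .
$$
Thus $\mathsf P[\mathcal B]\to0$.

Let $I_j=\mathbf 1\{\omega_1+\dots+\omega_j\le K\}$, which is $\mathcal G_j$-measurable. Define $\zeta'=\sum_jI_j\zeta_j$ and $F'=\sum_jI_jF_j$. Then
$$
\mathsf E[\zeta'|V]=0,\qquad\mathsf E\zeta'^2=\mathsf EF',\qquad\mathsf EF'^2\le4K^2 .
$$
The last bound holds because the predictable and martingale parts of $F'$ each have $L^2$ norm at most $K$.

Finally, let $\mathcal D=\{F^*\le\epsilon^{-1/2}\}$. By (8) and (16), $\mathsf P[\mathcal D^c]=O(\epsilon)$ and $\mathsf E[(F^*)^2\mathbf 1_{\mathcal D}]=O(1)$. The Cauchy–Schwarz inequality and (8) give
$$
\begin{aligned}
\mathsf E|F'|\mathbf 1_{\mathcal D^c}&=O(K\sqrt\epsilon)=o(1),\\
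\mathsf E|F'-F|\mathbf 1_{\mathcal D}&\le\mathsf EF^*\mathbf 1_{\mathcal B\cap\mathcal D}=o(1),\\
\mathsf EF\mathbf 1_{\mathcal D}&=\mathsf E_0F\mathbf 1_{\mathcal D}+O(\sqrt\epsilon)=\mathsf E_0F+o(1).
\end{aligned}
$$
Consequently,
$$
\mathsf E\zeta'^2=\mathsf E_0\zeta^2+o(1). \tag{17}
$$

### F. Conclusion

The variables $\zeta'$ and $\hat\zeta$ have bounded second moments, and both equal $\zeta$ with probability tending to one. Hence (14) also holds for $\zeta'$. Expand $\mathsf E(\phi-\mathsf E[\phi|V]-\zeta'/\kappa)^2\ge0$, and use $\mathsf E[\zeta'|V]=0$, (13), and (17):
$$
\mathsf E\operatorname{Var}(\phi|V)\ge\frac2\kappa\mathsf E\phi\zeta'-\frac1{\kappa^2}\mathsf E\zeta'^2\ge\|\bar\phi\|^2-\frac1{\ell\kappa^2}-o(1).
$$
Since $\mathsf E\phi^2=\|\phi\|^2+o(1)$, (11) gives
$$
\mathsf E(\mathsf E[\phi|V])^2\le\frac2\ell+\frac1{\ell\kappa^2}+o(1).
$$
As $\ell$ is arbitrary, this is the required contradiction. ∎

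## Appendix B: Proof of Theorem 1

The case $m=1$ is immediate, so let $m\ge2$. It suffices to show that the left side of (2) tends to zero along any sequence of instances with $\epsilon\to0$. Define
$$
E(\theta):=\mathsf E\prod_j(N_\theta\phi_j)(Y_j^n)-\mathsf E_0\prod_j(N_\theta\phi_j)(Y_j^n).
$$

*Strong smoothing.* Consider the single-letter channels
$$
M_\theta(y_1,\dots,y_m|u)=\prod_j(W_jN_\theta)(y_j|u),\qquad
K_0(y_1,\dots,y_m|x)=\prod_j\Pi(y_j|x).
$$
Then $M_0=W_1K_0$. By identifiability, $W_1$ has a right inverse $W_1^+$ that is block diagonal with respect to the classes. Put $K_\theta=K_0+W_1^+(M_\theta-M_0)$.

This matrix has unit row sums and satisfies $W_1K_\theta=M_\theta$. Its entries vanish unless every $y_j$ lies in the class of $x$. The remaining entries are positive for all $\theta$ in some interval $[0,\theta_0]$ with $\theta_0>0$.

For such $\theta$, all $m$ smoothed outputs can be generated from $Y_1^n$ by the channel $K_\theta$. Hence $|E(\theta)|\le2\epsilon$.

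*Arbitrary smoothing.* The family $N_{e^{-z}}$, $z\ge0$, is a symmetric Markov semigroup with respect to $q_0^n$. Such a semigroup remains a contraction on complex $L^m$ for $|\arg z|<\pi/m$ [22, Ch. III, Thm. 1 and its proof].

Let $w_j=\min\{1,q_0^n(Y_j^n)/p(Y_j^n)\}$, and define the analytic function
$$
\Theta(z):=\mathsf E\prod_jw_j\,(N_{e^{-z}}\phi_j)(Y_j^n)-\mathsf E_0\prod_j(N_{e^{-z}}\phi_j)(Y_j^n).
$$
The law of $Y_j^n$, weighted by $w_j^m$, is dominated by $q_0^n$. Hölder's inequality therefore gives $|\Theta|\le2$ in the sector. Since $\mathsf E(1-w_j)\le\epsilon$, we also have $|\Theta(z)-E(e^{-z})|\le m\epsilon$ for real $z>0$.

Thus $\Theta\to0$ on a real half-line. By Vitali's theorem, $\Theta\to0$ throughout the sector. It follows that $E(\theta)\to0$ for every fixed $\theta\in(0,1)$.

*Removing the smoothing.* Conditional independence and telescoping give
$$
\Bigl|\mathsf E\prod_j\phi_j(Y_j^n)-\mathsf E\prod_j(N_\theta\phi_j)(Y_j^n)\Bigr|
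\le\sum_j\mathsf E\Bigl|\mathsf E\bigl[(\phi_j-N_\theta\phi_j)(Y_j^n)\,\big|\,U^n\bigr]\Bigr|.
$$
By (1), there is a chain $U^n-V_j^n-Y_j^n$ whose last step is $N_\rho$. Jensen's inequality and Proposition 1 make the right side arbitrarily small when $\theta$ is close to one and $\epsilon$ is small. The same bound applies under $\mathsf E_0$. Hence $E(1)\to0$. ∎

## Appendix C: Proof of Theorem 4

Let $Y^n$ be the rendered output, and suppose that its law approaches $q_0^n$. By (1), it is the output of $N_\rho$ on an intermediate sequence $V^n$.

Apply Theorem 1 with latent $V^n$, $r=q_0$, and $W_1=W_2=N_\rho$. Uniformly over $|\phi|\le1$,
$$
\begin{aligned}
\mathsf E\operatorname{Var}(\phi(Y^n)|V^n)&=\mathsf E_0\phi^2-\mathsf E_0(N_\rho\phi)^2+o(1)\\
&\ge(1-\rho^2)\,\mathsf E_0\operatorname{Var}(\phi|C^n)-o(1).
\end{aligned} \tag{18}
$$
The inequality holds because, given $C^n$, the operator $N_\rho$ multiplies every nonconstant component by at most $\rho$.

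*Part (i).* Assign independent uniform signs $\chi(s)$ to the labels, and take $\phi=\chi\circ f_n$. Since $S-V^n-Y^n$, the left side of (18) is at most $\mathsf E(\phi(Y^n)-\chi(S))^2$. Its average over $\chi$ is $2\mathsf P[f_n(Y^n)\ne S]$. The average of $\mathsf E_0\operatorname{Var}(\phi|C^n)$ is
$$
1-\mathsf E_0\sum_sq(s|C^n)^2=\operatorname{dep}(g_n).
$$
This proves (5). Successful transfer implies both near-perfect perception and $\mathsf P[f_n(Y^n)\ne S]\to0$, so it forces $\operatorname{dep}(g_n)\to0$.

Conversely, draw $C^n$ from $q(c^n|s)$ and then $U^n$ from $\prod_iq_0(u_i|c_i)$. This steering has error exactly $\operatorname{dep}(g_n)$.

*Part (ii).* Suppose that the code transfers the tasks. Fix $s$, and let $\phi=g_n(s|\cdot)$. Then
$$
\mathsf E\phi(X^n)\phi(\tilde X^n)=\mathsf E\,\mathbf 1\{S=s\}\phi(\tilde X^n)=\mathsf E_0\phi^2+o(1).
$$
Together with perception, this gives $\mathsf E(\phi(X^n)-\phi(\tilde X^n))^2\to0$. Since $X^n-V^n-\tilde X^n$, (18) yields $\mathsf E_0\operatorname{Var}(\phi|C^n)\to0$, uniformly in $s$. The number of labels is bounded, so
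$$
\operatorname{dep}(g_n)\le\frac12\sum_s\bigl(\mathsf E_0\operatorname{Var}(g_n(s|X^n)\,|\,C^n)\bigr)^{1/2}\to0 .
$$

Conversely, replacing $g_n(s|x^n)$ by $q(s|c(x^n))$ moves the target and the output law by at most $\operatorname{dep}(g_n)$ each. For the new task, the coupling in the proof of [1, Thm. 8] bounds the error by
$$
\mathsf P[c(X^n)\ne c(\tilde X^n)]+\|p(\tilde x^n)-q_0^n\|_{\mathsf{TV}} .
$$
Both terms tend to zero for an admissible code. ∎

## Appendix D: Proof of Theorem 5

By (4), we may replace the Full-Model error by the Representation-Induced error. Its infimum is nonincreasing in $n$, since a task may ignore added coordinates. The construction below shows that the feasible set is nonempty for large $t$ and $n$. Hence the limit exists and does not depend on the code.

Let $\tau_j$ be the largest absolute entry of $T_0^j-\Pi=(T_0-\Pi)^j$. The row-sum bound on the spectral radius and Gelfand's formula give
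$$
\tau_j\ge\lambda^j/|\mathcal X|,\qquad\tau_j=\lambda^{j+o(j)}. \tag{19}
$$
Fix $\nu\in(0,1)$.

### A. Converse

Consider a task with $|\mathcal S|\le t$, residual dependence at least $\delta$, and error $e$. Let $P_j$ be the law obtained from $q$ by applying $T_0^j$ to $X^n$, and let $P_\infty$ be obtained by applying $\Pi$. Contraction gives $\|P_j-P_{j+1}\|_{\mathsf{TV}}\le e$. If $Y^n$ is the output of $T_0^K$, Pinsker's inequality yields
$$
\delta\le\|P_0-P_\infty\|_{\mathsf{TV}}\le Ke+\sqrt{I(S;Y^n|C^n)/2}. \tag{20}
$$

For a pmf $\mu$ on class $c$, we have $\mu T_0^K-\pi_c=(\mu-\pi_c)(T_0^K-\Pi)$. Bounding relative entropy by $\chi^2$-divergence and using Pinsker's inequality gives
$$
D(\mu T_0^K\|\pi_c)\le\gamma_KD(\mu\|\pi_c),\qquad\gamma_K:=2|\mathcal X|\tau_K^2/a .
$$
This inequality tensorizes by the usual argument (cf. [23]). Conditionally on $C^n$, the pairs $(X_i,Y_i)$ are independent, and
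$$
\begin{aligned}
I(S;Y^n|C^n)&=\sum_iI(S,Y^{i-1};Y_i|C^n)\\
&\le\gamma_K\sum_iI(S,Y^{i-1};X_i|C^n)\\
&\le\gamma_K\sum_iI(S,X^{i-1};X_i|C^n)=\gamma_KI(S;X^n|C^n)\le\gamma_K\ln t .
\end{aligned}
$$
Take $K=\lceil(1+\nu)\ln\ln t/(2\ln(1/\lambda))\rceil$. By (19), $\gamma_K\ln t\to0$. Thus (20) gives $e\ge(\delta-o(1))/K$, uniformly in $n$.

### B. Achievability

Put
$$
k=\Bigl\lfloor\frac{\ln(t-1)}{\ln|\mathcal X|}\Bigr\rfloor,\qquad K=\Bigl\lfloor\frac{(1-\nu)\ln k}{2\ln(1/\lambda)}\Bigr\rfloor .
$$
Let $\mu_j(s,x)=q_0(s)T_0^j(x|s)$ and $\mu_\infty(s,x)=q_0(s)\Pi(x|s)$. At blocklength $k$, take $\mathcal S=\mathcal X^k$ and the target
$$
q=\frac1K\sum_{j=1}^K\mu_j^{\otimes k}. \tag{21}
$$
Its source marginal is $q_0^k$. Applying $T_0$ replaces each $j$ by $j+1$, so the error is at most $1/K$. Its residual dependence is $d_k:=\|q-\mu_\infty^{\otimes k}\|_{\mathsf{TV}}$.

By (19), each $\mu_j$ with $j\le K$ differs from $\mu_\infty$ in some entry by at least $2\beta$, where $\beta=ak^{-(1-\nu)/2}/(2|\mathcal X|)$. Consider the event that every entry of the joint type differs from $\mu_\infty$ by less than $\beta$. By Chebyshev's inequality, its probability is $1-O(k^{-\nu})$ under $\mu_\infty^{\otimes k}$ and $O(k^{-\nu})$ under each $\mu_j^{\otimes k}$. Hence $d_k\to1$.

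Now keep the label with probability $\delta/d_k$, independently of everything else, and otherwise replace it by an erasure symbol. This multiplies the residual dependence and the error by $\delta/d_k$. The resulting task has at most $t$ labels, residual dependence $\delta$, and error at most $(\delta+o(1))/K$. Since $\ln k=\ln\ln t+O(1)$, letting $\nu\downarrow0$ in both bounds proves (6).

For the last assertion, use (21) on the first $k_n\le n$ coordinates, with $k_n\to\infty$ so slowly that $|\mathcal X|^{k_n}\Delta_n\to0$, and apply (4). ∎

## Appendix E: Proof of Proposition 2

Given $\eta$, let $\epsilon$ be supplied by Theorem 1 for binary symmetric channels with correlations $b_1,\dots,b_m$. Fix $n$ and a law of $U^n\in\mathbb R^n$ whose Gaussian outputs are each within $\epsilon/2$ of the standard Gaussian law.

Replace each $U_i$ by a uniformly random string in $\{\pm1\}^L$ whose sum is a nearest attainable value to $\sqrt L\,U_i$. Choose the strings independently given $U^n$, and pass all $nL$ bits through the binary channels. For each channel $j$ and group $i$, add an independent uniform variable on $[-1,1]$ to the output sum and divide by $\sqrt L$.

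Condition on $U^n=u^n$. These $mn$ variables are then independent, and each output sum is an affine function of two independent binomials. The de Moivre–Laplace local limit theorem and Scheffé's lemma give convergence in total variation to $\mathrm N(b_ju_i,1-b_j^2)$ as $L\to\infty$. By dominated convergence, the joint law converges in total variation to that of the Gaussian outputs.

The same argument applies to uniform binary inputs, after coupling their normalized group sums to converge almost surely to a standard Gaussian vector.

The binary outputs are exchangeable within each group. Their distance from the uniform law therefore equals the distance between the corresponding laws of group sums. The added uniform variables do not change this distance, because the sums are spaced by two. It is thus below $\epsilon$ for large $L$.

Apply Theorem 1 in dimension $nL$ to the functions $\phi_j$ of the normalized sums, averaged over the added uniform variables. Letting $L\to\infty$ proves (2) for all measurable $|\phi_j|\le1$.

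The proof of Theorem 2 now applies unchanged. In the proof of Theorem 3, the kernels $b$ form a convex weak-* compact set in $L^\infty$ of the Gaussian latent law, so Sion's minimax theorem justifies the same exchange. ∎
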